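# Feasible Commuting Iterates: Can the Q Method Stay Feasible?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Q method keeps the primal and dual iterates in a common Jordan frame, but it does not preserve feasibility. We ask whether both properties can be kept exactly. For strictly feasible programs over $n$ second-order cones they can. From a point near the central path, an algorithm in rational arithmetic keeps both and reduces the duality gap by a factor $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ iterations. Every other symmetric cone carries a strictly feasible program with rational data whose rational feasible commuting pairs all have gap greater than 2. For a general semidefinite program of order $r$ with $m$ constraints, the feasible commuting pairs with distinct eigenvalues have a rational parametrization if $\min\{m,\binom{r+1}2-m\}\le r$. Otherwise almost none of them lies on a rational curve of such pairs.

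**Key words.** Q method, second-order cone programming, semidefinite programming, commuting variety, rational curve.

## 1 Introduction

On the central path of a second-order cone program (SOCP) or a semidefinite program (SDP), the primal and dual variables are feasible. They also *commute*, that is, they share a Jordan frame. Known primal-dual methods retain one of these two properties.

The usual feasible methods [12, 14] move along lines in the constraint spaces. Their iterates commute only after a change of coordinates that depends on the iterate. The Q method was introduced for SDP by Alizadeh, Haeberly and Overton [1] and extended to SOCP and symmetric cones by Alizadeh and Xia [2, 3]. It updates the eigenvalues and one common frame, so its iterates commute, but a step from a feasible point is in general infeasible. Permenter's geodesic method [16] makes the same exchange and has the standard polynomial bound.

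Is the exchange necessary? With the Cayley transformation, a step of the Q method is a rational function of the step size, as is a step along a line. So we ask whether some rational update, of any degree, preserves both properties. We have not found this question in the literature. The answer has three parts.

1. **For SOCP both can be preserved.** The feasible commuting pairs with the eigenvalue order used in [2] are parametrized by two scalars per cone. For strictly feasible problems and a start near the central path, this gives an algorithm with the standard iteration bound (Theorem 3.1).
2. **No other symmetric cone allows this for all data.** An elliptic curve obstructs it already for a $3\times3$ SDP (Theorems 4.1 and 4.2).
3. **For SDP with general data there is a sharp threshold.** With $N=\binom{r+1}2$, rational updates exist at almost every pair if $\min\{m,N-m\}\le r$, and at almost no pair otherwise (Theorem 5.1).

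The negative results concern exact feasibility under rational operations. They do not exclude approximate feasibility or the extraction of roots.

The substitution behind the first result extends the one in Weiszfeld's reweighting scheme for sums of norms [19]. The closest work on the algebraic side treats the optimal pair [15] and the central curve [7] of an SDP. We study the $r$-dimensional family of commuting pairs around that curve, using the description of the data by flags from [15]. Rational SDPs without rational feasible points are known [17]. In our example rational feasible pairs are dense, and the obstruction comes from commutation.

The parametrization is given in § 2 and the algorithm in § 3. The other symmetric cones are treated in § 4 and general SDPs in § 5. We conclude in § 6. An estimate for the discriminant is proved in the Appendix.

### Notations

We write $x_i=((x_i)_0;\bar x_i)$ for the $i$th block of $x$, and put $e_i=(1;0)$ and $R=\operatorname{Diag}(1,-1,\dots,-1)$. The relation $x\ge_Q0$ means $(x_i)_0\ge\|\bar x_i\|$ for $i=1,\dots,n$. A pair $(x,z)$ is *feasible* for the SOCP with data $A,b,c$ if $x,z\ge_Q0$ and, for some $y\in\mathbb R^m$,

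$$Ax=b,\qquad A^Ty+z=c. \tag{1}$$

Its duality gap is $x^Tz$. A program is *strictly feasible* if it has a feasible pair with both members in the interior of the cone.

The eigenvalues of $x_i$ are $(\lambda_i)_{1,2}=(x_i)_0\pm\|\bar x_i\|$. Both are monotone for $\ge_Q$. Put

$$\gamma(x_i)=x_i^TRx_i=(\lambda_i)_1(\lambda_i)_2,\qquad \kappa(x)=\max_i\,(\lambda_i)_1/(\lambda_i)_2 .$$

The pair $(x,z)$ commutes if and only if $\bar x_i$ and $\bar z_i$ are linearly dependent for every $i$. We then write $(\omega_i)_1,(\omega_i)_2$ for the eigenvalues of $z_i$ in the frame of $x_i$.

For any symmetric cone, a *rational arc* through a pair is a nonconstant curve $\alpha\mapsto(x(\alpha),z(\alpha))$ with three properties. Its coordinates are rational functions of $\alpha$, it equals the given pair at $\alpha=0$, and it satisfies the linear constraints and the commutation equations identically. Its degree and its real coefficients are unrestricted.

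## 2 Basic Properties

In §§ 2 and 3 the SOCP is strictly feasible and $A$ has full row rank. We recall some facts about the central path in §§ 2.1 and introduce the parameters in §§ 2.2.

### 2.1 The Central Path

Let $F(x)=-\sum_i\ln\gamma(x_i)$ and $\|h\|_x^2=h^T\nabla^2F(x)h$. The central point $x(\mu)$ minimizes $f_\mu(x)=2c^Tx/\mu+F(x)$ on $Ax=b$. Its dual partner is $z_i(\mu)=\mu Rx_i(\mu)/\gamma(x_i(\mu))$, with eigenvalues $\mu/(\lambda_i)_j$. The gap is $n\mu$. The largest eigenvalue of the $i$th block of $\nabla^2F(x)$ is $2/(\lambda_i)_2^2$.

We use the following standard properties of the self-concordant barrier $F$ [13, Chapter 4]. If $\|u-x\|_x\le\rho<1$, then

$$(1-\rho)x\le_Q u\le_Q(1+\rho)x,\qquad (1-\rho)^2\nabla^2F(x)\preceq\nabla^2F(u)\preceq(1-\rho)^{-2}\nabla^2F(x). \tag{2}$$

For interior points $x$ and $x+h$,

$$\big(\nabla F(x+h)-\nabla F(x)\big)^Th\ge\frac{\|h\|_x^2}{1+\|h\|_x},\qquad |\nabla F(x)^Th|\le\sqrt{2n}\,\|h\|_x. \tag{3}$$

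### 2.2 Two Scalars per Cone

The Q method describes two parallel vectors $\bar x_i,\bar z_i$ by their common direction. We describe them by their ratio, because for a fixed ratio commutation is a linear condition. For $t,s\in\mathbb R^n$ with $t>0$, add to (1) the equations

$$z_i+t_ix_i=s_ie_i\qquad(i=1,\dots,n). \tag{4}$$

**Proposition 2.1** *The system (1), (4) has a unique solution. The resulting pair $\Phi(t,s)=(x,z)$ commutes and is a rational function of $t$, $s$ and the data. Moreover:*

*(a) Every commuting solution of (1) with $(\lambda_i)_1>(\lambda_i)_2$ and $(\omega_i)_1<(\omega_i)_2$ for all $i$ equals $\Phi(t,s)$ for exactly one $(t,s)$.*

*(b) Every central pair $(x(\mu),z(\mu))$ equals $\Phi(t^*,s^*)$, where*

$$t_i^*=\mu/\gamma(x_i(\mu)),\qquad s_i^*=2t_i^*\,(x_i(\mu))_0 . \tag{5}$$

**Proof:** Let $T=\operatorname{Diag}(t_iI)$ and $g=(s_1e_1;\dots;s_ne_n)$. Eliminating $z$ gives

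$$x=T^{-1}(g-c+A^Ty),\qquad AT^{-1}A^Ty=b+AT^{-1}(c-g). \tag{6}$$

The matrix $AT^{-1}A^T$ is positive definite, so the solution is unique and rational. It commutes because $\bar z_i=-t_i\bar x_i$.

In (a), equation (4) holds exactly when

$$t_i=\frac{(\omega_i)_2-(\omega_i)_1}{(\lambda_i)_1-(\lambda_i)_2},\qquad s_i=(z_i)_0+t_i(x_i)_0.$$

Part (b) follows from $Rx_i=2(x_i)_0e_i-x_i$. ■

Any two pairs as in (a) or (b) are therefore joined by a rational arc, the image of a segment in $(t,s)$. Part (b) includes central points with $\bar x_i=0$, where the frame is undetermined. The next lemma tells how accurately the parameters must be known.

**Lemma 2.1** *Let $(x^*,z^*)=(x(\mu),z(\mu))$ and $\kappa=\kappa(x^*)$. Suppose $|t_i/t_i^*-1|\le\eta$ and $|s_i/s_i^*-1|\le\eta$ for all $i$, where $\eta\le\frac12$. Then $(x,z)=\Phi(t,s)$ satisfies*

$$\|x-x^*\|_{x^*}^2+\|z-z^*\|_{z^*}^2\le72\,n\kappa^2\eta^2 .$$

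**Proof:** Put $\Delta x=x-x^*$ and $\Delta z=z-z^*$, and let $\lambda_i$ denote the eigenvalues of $x_i^*$. By (4),

$$\Delta z_i+t_i\Delta x_i=(s_i-s_i^*)e_i-(t_i-t_i^*)x_i^* .$$

The right side has norm at most $3\eta t_i^*(\lambda_i)_1$. By (1), $\Delta x^T\Delta z=0$. Since $t_i\ge t_i^*/2$, we get

$$\sum_i\Big(t_i\|\Delta x_i\|^2+\frac{\|\Delta z_i\|^2}{t_i}\Big)=\sum_i\frac{\|\Delta z_i+t_i\Delta x_i\|^2}{t_i}\le18\eta^2\sum_it_i^*(\lambda_i)_1^2\le18\,n\mu\kappa\eta^2 .$$

The $i$th blocks of $\nabla^2F(x^*)$ and $\nabla^2F(z^*)$ have norms

$$\frac2{(\lambda_i)_2^2}\le\frac{4\kappa}{\mu}\,t_i\qquad\text{and}\qquad\frac{2(\lambda_i)_1^2}{\mu^2}\le\frac{4\kappa}{\mu}\cdot\frac1{t_i}.$$

Combining the last two displays proves the lemma. ■

## 3 The Algorithm

Each iteration estimates the parameters (5) of the next central point and then evaluates $\Phi$. The new pair satisfies (1) and commutes exactly, whatever the error in the estimate.

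### 3.1 Algorithm Description

Let $\mathcal N(\mu)$ be the set of solutions of (1) with

$$\|x-x(\mu)\|_{x(\mu)}^2+\|z-z(\mu)\|_{z(\mu)}^2\le(1/20)^2 .$$

By (2), these pairs are strictly feasible and have gap between $0.9n\mu$ and $1.11n\mu$. Put $\sigma=1/(50\lceil\sqrt n\,\rceil)$.

**Algorithm 1**

Start from $(x^0,z^0)\in\mathcal N(\mu_0)$, which need not commute. Repeat until $\mu_k\le\epsilon\mu_0$:

1. Set $\mu_{k+1}=\mu_k/(1+\sigma)$. Let $J$ be the least integer with $2^J\ge1000\,n\max_i(x_i^k)_0^2/\gamma(x_i^k)$.
2. Set $u^0=x^k$. For $j=0,\dots,J-1$, set $u^{j+1}=u^j+h^j$, where $h^j$ minimizes $\nabla f_{\mu_{k+1}}(u^j)^Th+\frac12\|h\|_{x^k}^2$ subject to $Ah=0$.
3. Set $t_i=\mu_{k+1}/\gamma(u_i^J)$ and $s_i=2t_i(u_i^J)_0$. These $2n$ numbers may then be rounded with relative error at most $2^{-J}/3$.
4. Set $(x^{k+1},z^{k+1})=\Phi(t,s)$ and increase $k$ by one.

**End**

All the systems in step 2 share the matrix $A\nabla^2F(x^k)^{-1}A^T$, and step 4 needs the matrix in (6). With $LDL^T$ factorizations the algorithm uses only the four arithmetic operations and comparisons.

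### 3.2 Convergence Analysis

**Theorem 3.1** *Let the SOCP be strictly feasible, with $A$ of full row rank. Let $(x^0,z^0)\in\mathcal N(\mu_0)$ and $0<\epsilon\le\frac12$. For every $k\ge1$, the iterate $(x^k,z^k)$ of Algorithm 1 is strictly feasible, commutes, and lies in $\mathcal N(\mu_k)$. The algorithm stops after $O(\sqrt n\log(1/\epsilon))$ iterations. Each factors two positive definite matrices of order $m$ and solves $O(\log(n\kappa(x^0)/\epsilon))$ systems with the factors.*

**Proof:** Suppose $(x^k,z^k)\in\mathcal N(\mu_k)$. Write $x=x(\mu_k)$, $x'=x(\mu_{k+1})$ and $h=x'-x$. Since $Ah=0$, the two optimality conditions give

$$\nabla F(x')^Th=(1+\sigma)\nabla F(x)^Th.$$

By (3), $\|h\|_x/(1+\|h\|_x)\le\sigma\sqrt{2n}$, so $\|h\|_x\le0.03$. By (2),

$$\|x^k-x'\|_{x'}\le\frac{0.05+0.03}{0.97}<\frac1{12}. \tag{7}$$

Choose a basis of $\ker A$ that is orthonormal for $\|\cdot\|_{x'}$. In this basis step 2 reads

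$$u^{j+1}-x'=H_0^{-1}(H_0-\bar H_j)(u^j-x').$$

Here $H_0$ is the restricted Hessian at $x^k$, and $\bar H_j$ is the average of the restricted Hessian over the segment from $x'$ to $u^j$. If $\|u^j-x'\|_{x'}\le1/12$, both matrices lie between $(11/12)^2I$ and $(12/11)^2I$. The norm of the error is then multiplied by at most $(12/11)^4-1<\frac12$. By induction,

$$\|u^J-x'\|_{x'}\le\delta:=2^{-J}/12.$$

By (2) and the monotonicity of eigenvalues, the numbers in step 3 approximate (5) with relative error at most $(1+\delta)/(1-\delta)^2-1\le4\delta$. After rounding, the relative error is at most $\eta=2^{-J}$.

From (2) and (7) we have $\kappa(x')\le\frac{13}{11}\kappa(x^k)$. Step 1 gives $2^J\ge250\,n\kappa(x^k)$. Hence

$$\sqrt{72n}\;\kappa(x')\,\eta\le\frac{13\sqrt{72}}{11\cdot250}<\frac1{20}.$$

By Lemma 2.1 the new pair lies in $\mathcal N(\mu_{k+1})$, and by Proposition 2.1 it commutes. The iteration count follows from the choice of $\sigma$.

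It remains to bound $J$. Let $(x,z)$ and $(\hat x,\hat z)$ be the central pairs at $\mu\le\mu_0$ and at $\mu_0$. From $(x-\hat x)^T(z-\hat z)=0$ we get $x^T\hat z+z^T\hat x\le2n\mu_0$. The inner product of two vectors in a second-order cone is at least half the larger eigenvalue of one times the smaller eigenvalue of the other. Applying this in each block gives

$$(\lambda_i)_1\le4n(\hat\lambda_i)_1,\qquad \mu/(\lambda_i)_2\le4n\mu_0/(\hat\lambda_i)_2.$$

Thus $\kappa(x)\le16n^2\kappa(\hat x)\mu_0/\mu$. By (2), $\kappa(x^k)$ and $\kappa(x(\mu_k))$ agree within a constant factor. Since $(x_i^k)_0^2/\gamma(x_i^k)\le\kappa(x^k)$, we obtain $J=O(\log(n\kappa(x^0)/\epsilon))$. ■

**Remark 3.1** For rational input the iterates are rational vectors. Their eigenvalues cannot always be rational too, since the constraints may force $\bar x_i=(1;1)$. A feasible method in rational arithmetic must therefore give up the variables $(\lambda,\omega,Q)$ of [2].

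## 4 Other Symmetric Cones

We give one SDP for which no analogue of Algorithm 1 exists, and then transfer it to every remaining symmetric cone.

### 4.1 A Semidefinite Program of Order Three

Consider

$$\min\ 6u+2v\quad\text{s.t.}\quad X=\begin{pmatrix}1+p&u&0\\u&1&v\\0&v&1-p\end{pmatrix}\succeq0 . \tag{8}$$

The matrices satisfying the dual linear constraints are

$$Z=\begin{pmatrix}a&3&w\\3&a+d&1\\w&1&a\end{pmatrix},\qquad a,d,w\in\mathbb R. \tag{9}$$

Taking $X=I$ and $a$ large shows that the program is strictly feasible.

**Theorem 4.1** *(a) Every feasible commuting pair of (8) in which $X$ has rational entries has duality gap at least $6\sqrt2-2\sqrt{10}>2$.*

*(b) Let $(X(\alpha),Z(\alpha))$ be a curve of commuting matrices of the forms (8) and (9). Suppose that its entries are all rational functions or all entire functions of $\alpha$, and that $X(\alpha)\not\equiv I$. Then $Z(\alpha)$ changes only by multiples of $I$.*

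**Proof:** The equation $XZ=ZX$ is equivalent to

$$3p+du-wv=0,\qquad2wp+u-3v=0,\qquad p+wu-dv=0. \tag{10}$$

(a) The system (10) is linear and homogeneous in the nonzero vector $(d,w,1)$. Its determinant must vanish, which gives

$$2p^2(u+3v)=(u-3v)(u^2-v^2). \tag{11}$$

If $u+3v=0$, then (11) forces $u=v=0$ and the objective value is 0. Otherwise put $\xi=4(u-3v)/(u+3v)$ and $\zeta=24p/(u+3v)$. Then (11) becomes

$$\zeta^2=\xi(\xi+2)(\xi+8). \tag{12}$$

We find the rational points of (12) by the usual 2-descent [18, Chapter III]. For a nonsingular curve $\zeta^2=\xi^3+a_1\xi^2+a_2\xi$ with integer coefficients, let $G(a_1,a_2)$ be the set of squarefree divisors $k$ of $a_2$, of either sign, such that

$$kU^4+a_1U^2V^2+(a_2/k)V^4$$

is a square for some coprime integers $U,V$. This set is a group modulo squares. The rank $\rho$ of the curve satisfies $2^{\rho+2}=|G(a_1,a_2)|\,|G(-2a_1,a_1^2-4a_2)|$.

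- The group $G(10,16)\subseteq\{\pm1,\pm2\}$ omits 2, because $2U^4+10U^2V^2+8V^4\equiv2\pmod3$.
- The group $G(-20,36)$ lies in $\{1,2,3,6\}$, because the quartic is negative for $k<0$. It omits 3. Indeed, $3U^4-20U^2V^2+12V^4\equiv3\pmod4$ for odd $U$, and for even $U$ it is 4 times a number congruent to 3 modulo 4.

Both groups have order at most 2, so $\rho=0$. The curve has good reduction at 5, so its torsion group injects into its group of points over $\mathbb F_5$ [18, Chapter IV]. At $\xi=0,1,2,3,4$ the cubic takes the values $0,2,0,0,3$ modulo 5, so that group has four elements. The only affine rational points of (12) are therefore the three with $\zeta=0$.

Thus $p=0$. Then $X\succeq0$ means $u^2+v^2\le1$, and so $6u+2v\ge-2\sqrt{10}$. On the other hand $(p,u,v)=(1,-\sqrt2,0)$ is feasible, so every dual feasible value is at most $-6\sqrt2$. This proves (a).

(b) The system (10) is also linear and homogeneous in $(p,u,v)$, which is not identically zero. Its determinant in these variables gives $wd^2-3d-w^3+5w=0$, and hence

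$$(2wd-3)^2=(2w^2-1)(2w^2-9).$$

So $(w,2wd-3)$ lies on an affine curve of genus one. Such a curve receives no nonconstant rational map from the line, and by Picard's theorem no nonconstant entire map. Thus $w$ is constant. Then $d$ is a root of a fixed nonzero polynomial, so it is constant too. ■

Part (b) covers both the Cayley update and the exponential update of [2].

### 4.2 Classification

Every symmetric cone is a product of second-order cones, including half-lines, and cones of positive semidefinite Hermitian matrices of order at least 3 over $\mathbb R$, $\mathbb C$, $\mathbb H$ or (for order 3) $\mathbb O$ [5]. Rationality below refers to the standard coordinates of these factors. Two elements commute when their Jordan multiplication operators commute.

**Theorem 4.2** *For a symmetric cone $\mathcal K$ the following are equivalent.*

*(i) $\mathcal K$ is a product of second-order cones.*

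*(ii) Every strictly feasible program over $\mathcal K$ with rational data has rational feasible commuting pairs of arbitrarily small duality gap.*

**Proof:** Assume (i), and delete redundant constraints. For each $\mu>0$ choose rational $(t,s)$ close to (5). By Proposition 2.1 and Lemma 2.1, $\Phi(t,s)$ is a rational commuting pair in $\mathcal N(\mu)$. This gives (ii).

If (i) fails, some factor is a matrix cone of order at least 3. The real symmetric matrices supported on its leading $3\times3$ block form a subalgebra $\mathbb J_0$. Let $e$ be the identity of the whole algebra, and let $M(p,u,v)\in\mathbb J_0$ be the matrix $X-I$ of (8). Minimize $6u+2v$ subject to

$$x=e+M(p,u,v)\in\mathcal K.$$

This program has rational data and the same feasible triples $(p,u,v)$ as (8). It is strictly feasible, because $x=e$ is feasible and $e$ is orthogonal to every $M(p,u,v)$.

Let $(x,z)$ be a feasible commuting pair, and let $Z$ be the orthogonal projection of $z$ onto $\mathbb J_0$. Then $Z$ has the form (9). For $g,h\in\mathbb J_0$, associativity of the trace form gives

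$$0=\langle x\circ(z\circ g)-z\circ(x\circ g),\,h\rangle=\langle z,\ g\circ(M\circ h)-h\circ(M\circ g)\rangle .$$

The last argument lies in $\mathbb J_0$, so $z$ may be replaced by $Z$. Thus $M$ and $Z$ commute in $\mathbb J_0$, which means $MZ=ZM$. So (10) holds. If $x$ is rational, the proof of Theorem 4.1(a) shows that the gap exceeds 2. Hence (ii) fails. ■

## 5 General Semidefinite Programs

The data of (8) are special. We now treat *general* data, meaning data outside a proper algebraic subset. The result is stated in §§ 5.1 and proved in §§ 5.2 and 5.3.

### 5.1 The Threshold

Let $\mathbb V$ be the space of complex symmetric matrices of order $r$, with $N=\dim\mathbb V=\binom{r+1}2$ and $\langle X,Z\rangle=\operatorname{tr}XZ$. Let $1\le m\le N-1$. For data $A_1,\dots,A_m,b,C$, write $\mathcal AX=(\langle A_i,X\rangle)_i$ and $\mathcal A^*y=\sum_iy_iA_i$.

Let $\mathcal C$ be the set of commuting pairs $(X,Z)\in\mathbb V^2$ in which each matrix has $r$ distinct eigenvalues. Put

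$$\mathcal V=\{(X,Z)\in\mathcal C:\ \mathcal AX=b,\ Z\in C+\operatorname{range}\mathcal A^*\}.$$

For real data, let $\mathcal V_{++}$ be the set of real positive definite pairs in $\mathcal V$.

**Lemma 5.1** *For general data, $\mathcal V$ is nonempty and smooth of pure dimension $r$. For general strictly feasible real data, $\mathcal V_{++}$ is a nonempty real manifold of dimension $r$.*

**Proof:** In a pair from $\mathcal C$, the matrix $Z$ is a unique polynomial in $X$ of degree less than $r$. So $\mathcal C$ is smooth and irreducible of dimension $N+r$. For independent $A_i$, the varieties $\mathcal V$ are the fibers of the map

$$\mathbb V^m\times\mathcal C\times\mathbb C^m\to\mathbb V^m\times\mathbb C^m\times\mathbb V,\qquad(\mathcal A,X,Z,y)\mapsto(\mathcal A,\ \mathcal AX,\ Z+\mathcal A^*y). \tag{13}$$

The dimension of its source exceeds that of its target by $r$.

Strictly feasible real data with independent $A_i$ form a nonempty open set. By the existence of the central point, they all have the form $(\mathcal A,\mathcal AX,X^{-1}+\mathcal A^*y)$ with $X\succ0$. Those for which $X$ has a repeated eigenvalue form a semialgebraic set of smaller dimension. So $\mathcal V_{++}\ne\emptyset$ for general strictly feasible data, and (13) is dominant. Generic smoothness finishes the proof. ■

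An irreducible variety is *uniruled* if a rational curve passes through its general point.

**Theorem 5.1** *Consider a strictly feasible SDP of order $r$ with $m$ constraints, $1\le m\le N-1$, and general real data.*

*(a) If $\min\{m,N-m\}\le r$, then $\mathcal V$ is birational over $\mathbb R$ to affine $r$-space. Through almost every pair in $\mathcal V_{++}$ there are rational arcs in all tangent directions.*

*(b) If $r<m<N-r$, then no component of $\mathcal V$ is uniruled. The pairs in $\mathcal V_{++}$ that lie on a rational arc form a set of measure zero in $\mathcal V_{++}$.*

Case (b) first occurs for $r=4$, $m=5$. For each $r\ge4$ it covers all but $2r$ values of $m$.

We prove (b) by producing a pluricanonical form on each component of a completion of $\mathcal V$. We use two standard facts.

- A complex projective variety whose resolution carries a nonzero pluricanonical form is not uniruled. Its rational curves then lie in countably many proper subvarieties [9, IV.1].
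- A flat family of rational singularities over a smooth base has a total space with rational singularities [4]. Gorenstein rational singularities are canonical, so pluricanonical forms on them lift regularly to a resolution [10, Corollary 5.24].

### 5.2 The Canonical Class

The difficulty lies at the pairs with repeated eigenvalues. We control them through the discriminant $\operatorname{disc}X$ of the characteristic polynomial. The following lemma is proved in the Appendix.

**Lemma 5.2** *For $r\ge2$ let*

$$\theta_r=\frac{r^2+7r-12}{2r(r-1)} .$$

*Then $|\operatorname{disc}X|^{-\nu}$ is locally integrable on $\mathbb V$ whenever $0<\nu<\theta_r$.*

Let $\mathbb P=\mathbb P(\mathbb V)$, and let $\mathbb P\mathcal C$ be the image of $\mathcal C$ in $\mathbb P\times\mathbb P$. It has dimension $N+r-2$. Write $h_X,h_Z$ for the two hyperplane classes and their pullbacks. A divisor class is *$\mathbb Q$-effective* if some positive multiple of it has a nonzero section.

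**Lemma 5.3** *Let $r\ge4$. There is a smooth projective variety $Y$ with a birational morphism to the closure of $\mathbb P\mathcal C$, which is an isomorphism over $\mathbb P\mathcal C$, such that*

$$K_Y+(m-1)h_X+(N-m-1)h_Z \tag{14}$$

*is $\mathbb Q$-effective whenever $r<m<N-r$.*

**Proof:** Let $\Pi(X)=I\wedge X\wedge\dots\wedge X^{r-1}\in\Lambda^r\mathbb V$. Its coordinates are forms of degree $\binom r2$. It vanishes exactly when some $X-\lambda I$ has corank at least 2. Symmetric matrices of corank at least 2 have codimension 3, so the zero set of $\Pi$ has codimension at least 2.

Take a log resolution $\tilde{\mathbb P}\to\mathbb P$ of the ideal generated by the coordinates of $\Pi$, which is an isomorphism away from their zero set. Let $D=\sum f_EE$ be the divisor defined by this ideal on $\tilde{\mathbb P}$, and write $K_{\tilde{\mathbb P}}=-Nh_X+\sum k_EE$. Every $E$ that occurs is exceptional, so $k_E\ge1$.

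The discriminant is the Gram determinant of the powers of $X$, as in [8]:

$$\operatorname{disc}X=\det(\operatorname{tr}X^{i+j})_{0\le i,j<r}=\langle\Pi(X),\Pi(X)\rangle.$$

So $|\operatorname{disc}X|$ is at most a constant times $\|\Pi(X)\|^2$. By Lemma 5.2, $\|\Pi\|^{-2\nu}$ is locally integrable for $\nu<\theta_r$, and by homogeneity this also holds in the charts of $\mathbb P$. Near a general point of $E=\{\tau=0\}$, the pulled-back integrand is comparable to $|\tau|^{2k_E-2\nu f_E}$. Therefore

$$k_E+1\ge\theta_rf_E .$$

For $r\le7$ we have $\theta_r>1$, and so $k_E\ge f_E$. For $r\ge8$ we have $r^2-r-28\ge0$, and so

$$k_E\ge\frac{k_E+1}2\ge\frac{\theta_r}2f_E\ge\frac{r+2}{\binom r2}f_E .$$

Put $g=\binom r2-r-2\ge0$. In both cases

$$f_E-k_E\le g\,f_E\Big/\binom r2 . \tag{15}$$

On $\tilde{\mathbb P}$, the map $X\mapsto\operatorname{span}(I,X,\dots,X^{r-1})$ extends to a morphism to the Grassmannian. It defines a subbundle $\mathcal E\subset\mathbb V\otimes\mathcal O$ of rank $r$. The class $\mathcal H=c_1(\mathcal E^*)=\binom r2h_X-D$ is free of base points.

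Let $Y_1$ be the bundle of lines $[Z]$ in $\mathcal E$. It is a smooth projective model of $\mathbb P\mathcal C$, unchanged over $\mathbb P\mathcal C$. Since $N-\binom r2=r$,

$$K_{Y_1}=K_{\tilde{\mathbb P}}+\mathcal H-rh_Z=-rh_X-rh_Z+\sum(k_E-f_E)E .$$

Add $gh_X=g(D+\mathcal H)/\binom r2$ and use (15). This shows that $K_{Y_1}+(r+g)h_X+rh_Z$ is $\mathbb Q$-effective.

Exchanging $X$ and $Z$ gives a second model $Y_2$. Choose a smooth projective $Y$ dominating both, unchanged over $\mathbb P\mathcal C$. The class $K_Y$ exceeds the pullback of each $K_{Y_j}$ by an effective divisor. Hence both

$$K_Y+(r+g)h_X+rh_Z\qquad\text{and}\qquad K_Y+rh_X+(r+g)h_Z$$

are $\mathbb Q$-effective. The numbers $m-1$ and $N-m-1$ are at least $r$ and have sum $2r+g$. So (14) is a rational convex combination of these two classes. ■

Next we impose the linear constraints. As in [15], general data determine a flag $B\subset W\subset\mathbb V$ of dimensions $m-1$ and $m+1$:

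$$B=\{\mathcal A^*y:b^Ty=0\},\qquad W=\operatorname{span}(C,A_1,\dots,A_m).$$

Every flag of these dimensions arises from complex data, so general data give a general flag. Define

$$Y_{B,W}=\{\text{points of }Y\text{ with }X\perp B\text{ and }Z\in W\}.$$

This is the zero scheme of a section of $\mathcal O(h_X)^{\oplus(m-1)}\oplus\mathcal O(h_Z)^{\oplus(N-m-1)}$. The condition $X\perp B$ means $\mathcal AX\in\mathbb Cb$, so $\mathcal V$ is an open subset of $Y_{B,W}$. Because $B\subset W$, the two groups of equations cannot be varied independently, and Bertini's theorem does not apply directly.

**Lemma 5.4** *Let $r<m<N-r$, and let $Y'$ be a proper closed subset of $Y$. For a general flag, $Y_{B,W}$ has pure dimension $r$ and canonical singularities, and none of its components lies in $Y'$.*

**Proof:** Let $\mathcal F$ be the flag variety, and let $\mathcal I\subset Y\times\mathcal F$ be the family of all $Y_{B,W}$. We describe $\mathcal I$ near one of its points.

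Split $\mathbb V=\mathbb V_1\oplus\mathbb V_2\oplus\mathbb V_3$ so that the flag at this point is $\mathbb V_1\subset\mathbb V_1\oplus\mathbb V_2$. Nearby flags are its images under block lower triangular matrices with identity diagonal. The entries of the blocks $G_{21},G_{31},G_{32}$ are coordinates on $\mathcal F$.

Choose local representatives of $X$ and $Z$ on $Y$. Write the functional $\langle X,\cdot\rangle$ as a row $(\xi_1,\xi_2,\xi_3)$, and write $Z$ as a column $(\zeta_1;\zeta_2;\zeta_3)$. The $N-2$ equations of $\mathcal I$ are

$$\xi_1+\xi_2G_{21}+\xi_3G_{31}=0,\qquad\zeta_3-G_{31}\zeta_1-G_{32}(\zeta_2-G_{21}\zeta_1)=0. \tag{16}$$

At the chosen point $G=0$, $\xi_1=0$ and $\zeta_3=0$. Up to sign, the derivative of (16) with respect to $G$ is

$$\dot G\mapsto(\xi_2\dot G_{21}+\xi_3\dot G_{31},\ \ \dot G_{31}\zeta_1+\dot G_{32}\zeta_2).$$

If $\xi_2\ne0$, this map is onto. Indeed, the second component is onto because $Z\ne0$, and $\dot G_{21}$ then adjusts the first freely. The case $\zeta_2\ne0$ is symmetric. In these cases $\mathcal I\to Y$ is smooth at the point.

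Suppose now that $\xi_2=0$ and $\zeta_2=0$ at the point. Then $\xi_3\ne0$ and $\zeta_1\ne0$. The derivative has corank one, the only relation being $(\xi_3\dot G_{31})\zeta_1=\xi_3(\dot G_{31}\zeta_1)$. Multiply the first group of (16) by $\zeta_1$ and the second by $\xi_3$, and add. The result is

$$(\xi_2+\xi_3G_{32})(\zeta_2-G_{21}\zeta_1)=\langle X,Z\rangle . \tag{17}$$

This equation can replace one equation of (16), and the other $N-3$ can be solved for entries of $G_{31}$. The two factors in (17) are vectors of length 2. Since $\xi_3\ne0$ and $\zeta_1\ne0$, their entries $u_1,u_2,v_1,v_2$ can replace four entries of $G_{32}$ and $G_{21}$ as coordinates. So $\mathcal I$ is locally the hypersurface

$$u_1v_1+u_2v_2=\phi$$

in the product of $Y$ with an affine space, where $\phi$ is a function on $Y$. Its fibers over $Y$ are either smooth or the product of a three-dimensional quadric cone with an affine space. They have rational singularities.

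In all cases $\mathcal I$ is a local complete intersection of codimension $N-2$, flat over $Y$, whose fibers have rational singularities. Hence $\mathcal I$ has canonical singularities. Apply generic smoothness and adjunction to a resolution of $\mathcal I$, mapped to $\mathcal F$. It follows that the general fiber $Y_{B,W}$ also has canonical singularities. Its dimension is $\dim Y-(N-2)=r$.

By flatness, the preimage of $Y'$ in $\mathcal I$ has smaller dimension than $\mathcal I$. It therefore meets the general fiber in dimension less than $r$. ■

### 5.3 Proof of Theorem 5.1

(a) Suppose $m\le r$. Independence of $\mathcal A(I),\dots,\mathcal A(Z^{m-1})$ is a nonempty open condition on the irreducible source of (13). So for general data it holds on a dense open subset of $\mathcal V$. On that subset write

$$Z=C-\mathcal A^*y,\qquad X=\sum_{j=0}^{r-1}p_jZ^j.$$

The equation $\mathcal AX=b$ expresses $p_0,\dots,p_{m-1}$ as rational functions of the $r$ free parameters $y,p_m,\dots,p_{r-1}$. This identifies the subset, over $\mathbb R$, with an open subset of affine $r$-space. Lines in that space give the required arcs.

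If $N-m\le r$, exchange the roles of the primal and the dual. The matrix $Z$ is subject to $N-m$ linear equations, and the same argument applies.

(b) The hypothesis forces $r\ge4$. By Lemma 5.3, a positive multiple of (14) has a nonzero section. Let $Y'$ be its zero set, and apply Lemma 5.4.

By adjunction, (14) restricts to the canonical class of $Y_{B,W}$. The section therefore restricts to a pluricanonical form that is nonzero on every component. The singularities are canonical, so this form lifts regularly to a resolution. Hence no component is uniruled, and all rational curves in $Y_{B,W}$ lie in countably many subvarieties of dimension less than $r$.

A rational arc through a pair of $\mathcal V_{++}$ stays in $\mathcal V$ for all but finitely many $\alpha$. It therefore defines a rational curve in $Y_{B,W}$ through that pair. Each of the countably many subvarieties meets the real $r$-manifold $\mathcal V_{++}$ in a set of smaller dimension. Their union has measure zero in $\mathcal V_{++}$. ■

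## 6 Conclusion and Future Research

For SOCP, the infeasibility of the Q method comes from its choice of variables, and two scalars per cone remove it. For general SDPs with $r<m<N-r$, no rational update removes it, except on a null set of pairs.

Algorithm 1 matches the standard iteration bound without improving it, and we have not tested it numerically. We do not know whether a bounded number of linear solves per iteration would suffice. We also do not know whether Theorem 5.1(b) extends to entire curves, as Theorem 4.1(b) does.

## Appendix

Here we prove Lemma 5.2. The method is Harish-Chandra's descent to nilpotent elements, followed by a homogeneity count on a transversal slice. The slices come from the $\mathfrak{sl}_2$-triples of Kostant and Rallis [11].

We use induction on $r$, with $\operatorname{disc}=1$ for $r=1$. Note that

$$\theta_r-\theta_{r+1}=\frac{4(r-2)}{r^3-r}\ge0.$$

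Fix $0<\nu<\theta_r$, and let $\Sigma$ be the set of points near which $|\operatorname{disc}|^{-\nu}$ is not integrable. This set is invariant under conjugation by $O_r(\mathbb C)$ and under adding multiples of $I$. We will use the fact that pullback by a submersion preserves both local integrability and its failure.

*Reduction to nilpotent matrices.* Suppose $X$ has at least two distinct eigenvalues. Its generalized eigenspaces are mutually orthogonal. So $X$ is orthogonally similar to $\operatorname{Diag}(X_1,X_2)$, where $X_1$ and $X_2$ have disjoint spectra.

By the solvability of Sylvester's equation, the map $(Q,M_1,M_2)\mapsto Q\operatorname{Diag}(M_1,M_2)Q^T$ is a submersion at $(I,X_1,X_2)$. It pulls the discriminant back to $\operatorname{disc}M_1\cdot\operatorname{disc}M_2$ times a function that does not vanish there. By induction, $X\notin\Sigma$.

We may therefore work in the space $\mathbb V_0$ of traceless matrices, where $\Sigma$ consists of nilpotent matrices. Suppose it is nonempty. Choose $X_0\in\Sigma\cap\mathbb V_0$ whose orbit has the largest dimension, and let $\pi_1\ge\pi_2\ge\cdots$ be the sizes of its Jordan blocks.

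*The slice.* Similar complex symmetric matrices are orthogonally similar [6, Chapter XI]. So we may regard $\mathbb V$ as the self-adjoint operators on an orthogonal sum $\bigoplus_aU_a$. Here $U_a=\mathbb C^{\pi_a}$ carries the antidiagonal form, and $X_0$ acts on it as the upper shift.

On $U_a$ let $h=\operatorname{Diag}(\pi_a-1,\pi_a-3,\dots,1-\pi_a)$, and let $f$ be the lower shift with entries $k(\pi_a-k)$. Then $(X_0,h,f)$ is an $\mathfrak{sl}_2$-triple, $f$ is self-adjoint, and $h$ is skew-adjoint. Let $\mathbb V_0^f$ denote the centralizer of $f$ in $\mathbb V_0$. Taking self-adjoint parts in $\mathfrak{sl}_r=[\mathfrak{sl}_r,X_0]\oplus\ker\operatorname{ad}f$ gives

$$\mathbb V_0=[\mathfrak{so}_r,X_0]\oplus\mathbb V_0^f. \tag{18}$$

Put $\mathcal S=X_0+\mathbb V_0^f$. For $\tau\in\mathbb C^*$, the map $\rho_\tau(X)=\tau^2\tau^{-h}X\tau^h$ fixes $X_0$. It acts on $\mathbb V_0^f$ with positive weights $2+\ell_j$, where the $-\ell_j\le0$ are the eigenvalues of $\operatorname{ad}h$ on that space. So it contracts $\mathcal S$ to $X_0$ as $\tau\to0$.

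By (18), the action map $O_r(\mathbb C)\times\mathcal S\to\mathbb V_0$ is a submersion at $(I,X_0)$. By equivariance and contraction, it is a submersion everywhere. Thus $\mathcal S$ is transversal to all orbits, and $\Sigma\cap\mathcal S$ is exactly the set where the restriction of $|\operatorname{disc}|^{-\nu}$ to $\mathcal S$ is not locally integrable.

This set contains only $X_0$. Any other point $X'$ of it would be nilpotent, so the curve $\rho_\tau(X')$ would lie both in $\mathcal S$ and in the orbit of $X'$. By transversality and (18), that orbit would have larger dimension than the orbit of $X_0$.

*The homogeneity count.* Let $w=\sum_j(2+\ell_j)$, and let $\mathcal D$ be the unit polydisc about $X_0$ in weight coordinates on $\mathcal S$. The integral of $|\operatorname{disc}|^{-\nu}$ over the shell $\mathcal D\setminus\rho_{1/2}\mathcal D$ is finite, since the closure of the shell is compact and omits $X_0$.

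The map $\rho_\tau$ multiplies volume by $|\tau|^{2w}$ and the discriminant by $\tau^{2r(r-1)}$. The integrals over the successive images of the shell under $\rho_{1/2}$ thus form a geometric series. It converges if $w>r(r-1)\nu$.

It remains to compute $w$. A self-adjoint operator commuting with $f$ is determined by its blocks in $\operatorname{Hom}(U_b,U_a)$ with $a\le b$. Each of these is an arbitrary map commuting with $f$. This includes the diagonal blocks, which are polynomials in $f$ and hence self-adjoint.

By the Clebsch–Gordan rule, $\operatorname{Hom}(U_b,U_a)$ has $\pi_b$ irreducible summands, whose dimensions $\ell_j+1$ add up to $\pi_a\pi_b$. Removing the identity, which has weight 2, we obtain

$$w=\sum_{a\le b}(\pi_a\pi_b+\pi_b)-2=\frac{r^2}2-2+\sum_b\sum_{k=1}^{\pi_b}\Big(b+k-\frac12\Big).$$

The double sum has $r$ terms. Each is at least $7/2$, except possibly those with $(b,k)=(1,1),(1,2),(2,1)$, which fall short by 2, 1 and 1. Therefore

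$$w\ge\frac{r^2+7r-12}2=r(r-1)\theta_r>r(r-1)\nu .$$

So the integral over $\mathcal D$ is finite, which contradicts $X_0\in\Sigma$. Hence $\Sigma$ is empty. ■
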